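# A hybrid conjugate gradient method with the asymptotic rates of convex optimization on Lipschitz subanalytic functions with bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a restarted hybrid conjugate gradient method that attains, without convexity, the convergence exponents of optimal convex minimization. The objective is assumed locally Lipschitz and subanalytic (for example, real analytic or semialgebraic), with a bounded initial level set. An iteration uses at most three weak Wolfe line searches and no constant of the problem. Unless the method stops at a stationary point, its iterates converge to a Clarke stationary point $\bar x$, and $f(x_k)-f(\bar x)=o(k^{-1/2})$. If the gradient is Lipschitz, the rate is $o(k^{-2})$. If, in addition, $\bar x$ is a strict local minimizer with growth of order $q>2$, the rate is $O(k^{-2q/(q-2)})$, the square of the classical Łojasiewicz rate. Hölder gradients give the intermediate exponents. All rates are asymptotic, with constants that depend on the function and the run. The proof rests on a strengthened Łojasiewicz inequality: just above each level, $f$ has a small, uniformly Lipschitz vector field that plays the role of $x-\bar x$ in convex analysis.

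**Keywords** Unconstrained optimization · Hybrid conjugate gradient method · Acceleration · Łojasiewicz inequality · Lipschitz selection

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05 · 32B20

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is locally Lipschitz and need not be convex. For smooth $f$, with $g_k=\nabla f(x_k)$, conjugate gradient methods take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

The step is usually required to satisfy at least the weak Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{3}$$

with $0<\delta<\sigma<1$. Writing $y_{k-1}=g_k-g_{k-1}$, the Fletcher–Reeves, Dai–Yuan and conjugate descent coefficients are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{CD}=-\frac{\|g_k\|^2}{d_{k-1}^Tg_{k-1}}.$$

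They have a good convergence theory but can jam, that is, take long runs of very short steps. The numerator $g_k^Ty_{k-1}$ relieves jamming and weakens the theory. Hybrid methods, such as those of Touati-Ahmed and Storey [29] and Jian et al. [16], aim to be both safe and fast. Kaelo, Mtagulwa and Thuto [17] use a hybrid coefficient $\beta_k\le\beta_k^{CD}$ in the direction

$$d_k=-\Big(1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1},\tag{4}$$

together with the restart test of Powell [27]. For a Lipschitz gradient, a bounded level set and strong Wolfe steps, they prove $\liminf\|g_k\|=0$.

Such a theorem says nothing about speed. The test problems in [17] are built from analytic functions. Many are nonconvex, and several have a singular Hessian at the solution. We ask what rate a conjugate gradient method can guarantee on functions of this kind.

The standard tool is the Łojasiewicz inequality $\|\nabla f(x)\|\ge c\,|f(x)-f(\bar x)|^\theta$ near the limit $\bar x$. It gives convergence of the iterates of descent methods [1] and, for $\theta\in(1/2,1)$, the rate $f(x_k)-f(\bar x)=O(k^{-1/(2\theta-1)})$ [14]. At a strict local minimizer, the length bound for gradient trajectories [19] turns this inequality into the growth condition

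$$f(x)\ge f(\bar x)+\mu\|x-\bar x\|^q\quad\text{near }\bar x,\tag{5}$$

with $\mu>0$ and $q=1/(1-\theta)$. The rate then reads $O(k^{-q/(q-2)})$, which is the rate of gradient descent with a fixed step on $|x|^q$.

For convex functions, much more is possible. If the gradient is $\nu$-Hölder, the optimal rate in large dimension is $k^{-(1+3\nu)/2}$. Under (5) with $q>1+\nu$, it is $k^{-q(1+3\nu)/(2(q-1-\nu))}$ [23, 24, 28].

Acceleration also extends to quasar-convex functions [15, 25], and holds locally under the Polyak–Łojasiewicz inequality for $C^2$ functions [13]. Faster rates are known for special classes with fourth-order growth [8]. A Lipschitz Hessian speeds up the search for a small gradient [4], and allows cubic Newton methods to improve on the Łojasiewicz rate [34]. On the other hand, the Polyak–Łojasiewicz inequality alone permits no uniform acceleration [32], and the classical conjugate gradient formulas can do as badly as steepest descent even on strongly convex functions [7].

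For nonsmooth $f$, conjugate subgradient methods go back to Wolfe [31]; see [2] for a semismooth version. On subanalytic functions, bounded subgradient sequences with suitable steps have stationary cluster points [9], and they converge for steps of order $1/k$ [20]. Rates based on stratifications are obtained in [5], and nearly linear local rates under additional structure in [10].

This paper shows that convexity is not needed for the convex exponents. Let $f$ be locally Lipschitz and subanalytic, with a bounded initial level set. Then every infinite run of Algorithm 1 below converges to a stationary point $\bar x$, and $f(x_k)-f(\bar x)$ obeys the bounds of Table 1. Under (5) with $q\le1+\nu$, the convergence is linear. The algorithm is the same in all cases.

**Table 1** Rates proved in Theorem 3.3

| Regularity of $f$ | Any limit $\bar x$ | Under (5), $q>1+\nu$ |
|---|---|---|
| No differentiability ($\nu=0$) | $o(k^{-1/2})$ | $O(k^{-q/(2q-2)})$ |
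| $\nu$-Hölder gradient | $o(k^{-(1+3\nu)/2})$ | $O(k^{-q(1+3\nu)/(2(q-1-\nu))})$ |
| Lipschitz gradient ($\nu=1$) | $o(k^{-2})$ | $O(k^{-2q/(q-2)})$ |

To our knowledge, no conjugate gradient or momentum method was known to attain these rates on this class, even for polynomials. The limit need not be a minimizer. The constants depend on $f$ and on the run, so there is no conflict with [32].

The main ingredient is Theorem 3.1, which strengthens the Łojasiewicz inequality to an inequality certified by a Lipschitz vector field. Section 2 describes the method. Section 3 proves Theorem 3.1, the convergence and the rates. Section 4 gives complexity bounds and an example, and Sect. 5 concludes.

## 2 A new hybrid conjugate gradient method

Throughout, $\partial f$ is the Clarke subdifferential, $g_k\in\partial f(x_k)$ and $f_k=f(x_k)$. A point $x$ is stationary if $0\in\partial f(x)$.

We start from (4) with the largest coefficient allowed in [17], namely $\beta_k=\beta_k^{CD}=\beta_k^{FR}$. This is the direction of Zhang, Zhou and Li [33]. In terms of $p_k=d_k/\|g_k\|^2$, it reads

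$$p_k=p_{k-1}-w_kg_k,\qquad w_k=\frac{1+g_k^Tp_{k-1}}{\|g_k\|^2},\tag{6}$$

and a restart replaces $p_{k-1}$ by $0$. Thus $g_k^Tp_k=-1$ for every line search. Under the Wolfe conditions, $p_k$ is a positive multiple of the Dai–Yuan direction [6].

Given a point $z$ and a vector $p$, we call $(z^+,g^+)$ a *Wolfe pair from $z$ along $p$* if

$$z^+=z+ap,\quad a\ge0,\quad g^+\in\partial f(z^+),\quad f(z^+)\le f(z)-\delta a,\quad (g^+)^Tp\ge-\sigma.\tag{7}$$

For smooth $f$, $z=x_k$ and $p=p_k$, these are exactly the conditions (3). In particular, strong Wolfe steps qualify.

Wolfe pairs exist whenever $f$ is bounded below. Indeed, let $a$ minimize $f(z+ap)+\delta a$ over $a\ge0$. The Clarke directional derivative at $z+ap$ along $p$ is then at least $-\delta$, so some subgradient satisfies the last inequality in (7).

We replace Powell's test by a test that costs one function value. Let $h_k=-g_k/\|g_k\|^2$, and let $D$ be the decrease produced by the search along $p_k$. The step is accepted if

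$$f(x_k+4Dh_k)\ge f(x_k).\tag{8}$$

On a strictly convex quadratic, for $D>0$, condition (8) says exactly that $D$ is at least the decrease of an exact steepest descent step. If (8) fails, we take a steepest descent step, keep $p_k$, and search along $p_k$ from the new point. Pairing a gradient step with a search along a weighted sum of gradients goes back to Nemirovski's method for convex problems (see [18]), and is also used in [25].

Restarts divide the run into *cycles*. Fix an integer $\ell\ge1$. In *epoch* $s=0,1,2,\dots$, for each $i=0,\dots,s$, we run

$$N_{s,i}=\Big\lceil\frac{2^{s-i}}{(1+\min\{i,s-i\})^2}\Big\rceil\ \text{ cycles of planned length }2^i\ell.\tag{9}$$

This schedule is in the spirit of [21, 28]. A safeguard, needed only for convergence of the iterates, may end a cycle early. It uses the function $\psi(D)=D\ln^2D$, with $\psi(0)=0$, which increases on $[0,e^{-2}]$.

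**Algorithm 1** A new hybrid conjugate gradient method

1. Choose $x_0$, $g_0\in\partial f(x_0)$, $0<\delta<\sigma<1$ and $\ell\ge1$. Set $k=0$.
2. Let $m$ be the next planned length in (9). Set $r=k$ and $p_{k-1}=0$.
3. If $g_k=0$, stop. Otherwise compute $p_k$ by (6).
4. If $k-r=m$, or if $k-r\ge\ell$ and $\|p_k\|\,\psi(f_r-f_k)>1$, go to step 2.
5. Find a Wolfe pair $(x^+,g^+)$ from $x_k$ along $p_k$, and set $D=f_k-f(x^+)$.
6. If (8) fails, find a Wolfe pair $(z,g)$ from $x_k$ along $h_k$, and replace $(x^+,g^+)$ by a Wolfe pair from $z$ along $p_k$.
7. Set $x_{k+1}=x^+$, $g_{k+1}=g^+$ and $k=k+1$. Go to step 3.

The method stores a fixed number of vectors. Consider a strictly convex quadratic, with exact line searches, $\delta\le1/2$ and $\ell\ge n$. A linear conjugate gradient step is at least as good as a steepest descent step, so (8) holds. The first cycle is therefore the linear conjugate gradient method, and it terminates within $n$ iterations.

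## 3 Global convergence of the proposed method

**Assumption 3.1** The level set $X=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption 3.2** The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and subanalytic.

**Assumption 3.3** A number $\nu\in[0,1]$ is given. If $\nu>0$, then $f$ is continuously differentiable and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for $x,y\in X$. If $\nu=0$, nothing further is assumed.

Assumption 3.2 covers real analytic functions, locally Lipschitz semialgebraic functions, and their sums, products, maxima and compositions. Let $G$ bound the subgradients on $X$.

If the algorithm stops, it has found a stationary point, so we consider infinite runs. By (7), the values $f_k$ are nonincreasing and the iterates stay in $X$.

For a given cycle, $r$ denotes its first index and $r'$ the index at which step 4 ends it. The cycle performs the iterations $r,\dots,r'-1$ and computes $p_r,\dots,p_{r'}$. Within it, $p_{r-1}=0$ and

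$$S_k=\sum_{i=r}^k\|g_i\|^{-2}.$$

**Lemma 3.1** *For $r\le k\le r'$,*

$$w_k\ge(1-\sigma)\|g_k\|^{-2},\qquad\|p_k\|^2\le S_k.\tag{10}$$

*For $r\le k<r'$,*

$$\|x_{k+1}-x_k\|\le\delta^{-1}\|p_k\|\,(f_k-f_{k+1}).\tag{11}$$

*Proof* We have $g_r^Tp_{r-1}=0$. For $k>r$, the last search of iteration $k-1$ is along $p_{k-1}$, so $g_k^Tp_{k-1}\ge-\sigma$. This proves the bound on $w_k$. Expanding (6) gives

$$\|p_k\|^2=\|p_{k-1}\|^2+\frac{1-(g_k^Tp_{k-1})^2}{\|g_k\|^2},$$

and summation gives the bound on $\|p_k\|$.

By (7), a step along $p$ has length at most $\delta^{-1}\|p\|$ times the decrease it produces. Since $g_k^Tp_k=-1$, we have $\|h_k\|=1/\|g_k\|\le\|p_k\|$. Hence (11) holds whether or not step 6 is used. □

**Lemma 3.2** *Suppose that Assumptions 3.1–3.3 hold. If $\nu>0$, there is $c_1>0$ such that, for all $k$,*

$$f_k-f_{k+1}\ge c_1\|g_k\|^{1+1/\nu}.\tag{12}$$

*For every $\nu\in[0,1]$, there is $c_2>0$ such that a cycle with $m=r'-r$ iterations and $f_r-f_{r'}\le t$, where $t>0$, satisfies*

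$$S_{r'-1}\ge c_2\,m^{(1+3\nu)/(1+\nu)}\,t^{-2\nu/(1+\nu)}.\tag{13}$$

*Proof* Let $\nu>0$ and $\phi(a)=f(x_k+ah_k)$, so that $\phi'(0)=-1$. Since $f$ is bounded below, there is a least $a_1>0$ with $\phi'(a_1)=-\sigma$. The function $\phi$ decreases strictly on $[0,a_1]$, so $x_k+a_1h_k\in X$. Therefore

$$1-\sigma\le La_1^\nu\|g_k\|^{-1-\nu},\qquad\text{that is,}\qquad a_1\ge\big((1-\sigma)/L\big)^{1/\nu}\|g_k\|^{1+1/\nu}.$$

The step found in step 5 is positive, because $g_k^Tp_k<-\sigma$. Thus $D>0$. If (8) holds, then $4D>a_1$. If (8) fails, the Wolfe step along $h_k$ is at least $a_1$ and decreases $f$ by at least $\delta a_1$. This proves (12).

The numbers $b_i=\|g_i\|^{1+1/\nu}$, $r\le i<r'$, have sum at most $t/c_1$. Jensen's inequality for the convex decreasing function $b\mapsto b^{-2\nu/(1+\nu)}$ gives $S_{r'-1}\ge m\,(c_1m/t)^{2\nu/(1+\nu)}$, which is (13). For $\nu=0$, (13) holds with $c_2=G^{-2}$. □

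We now turn to the geometry of $f$. Call a set or map *definable* if it is globally subanalytic. Composing $f$ with the projection onto a large ball makes it definable and does not change it near $X$. We may therefore apply the following published results.

**(F1)** ([11]) Sets described by first-order formulas in definable sets are definable. In particular, $X$ and the graph of $\partial f$ are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function on $(0,1)$ is monotone and $C^1$ on some interval $(0,t_1)$. Every definable set $B\subset\mathbb R^a\times\mathbb R^b$ contains the graph of a definable map defined on its projection to $\mathbb R^a$.

**(F2)** ([22, Proposition 5.2]; see also [11, Sect. 5]) Let $\chi(z,t)$ be a definable function of $z\in\mathbb R^a$ and $t>0$. There is a finite set $\Gamma\subset\mathbb R$ such that, for each $z$, either $\chi(z,t)=0$ for all small $t$, or $\chi(z,t)/t^\gamma$ has a finite nonzero limit as $t\to0^+$ for some $\gamma\in\Gamma$.

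In the second case,

$$t\,\partial_t\chi(z,t)/\chi(z,t)\to\gamma.\tag{14}$$

Indeed, this limit exists in $[-\infty,\infty]$ by (F1), and it equals $\lim\ln|\chi|/\ln t$ by l'Hôpital's rule.

**(F3)** ([9, Theorem 5.8], based on [3]) If $y$ is a locally absolutely continuous curve, then for almost every $t$ we have $(f\circ y)'(t)=g^Ty'(t)$ for all $g\in\partial f(y(t))$.

**(F4)** (Fefferman and Shvartsman [12, Theorem 1.1]) Let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. Suppose that the restriction of $F$ to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection. Then $F$ has a $K_n\lambda$-Lipschitz selection, where $K_n$ depends only on $n$.

**Theorem 3.1** *Suppose that Assumptions 3.1 and 3.2 hold. Let $\bar x\in X$ and*

$$X_t=\{x\in X:\ t/2\le f(x)-f(\bar x)\le t\}.$$

*There are $M\ge1$, $\tau\in(0,1]$ and $t_0>0$ with the following property. For every $t\in(0,t_0]$, there is a map $v_t:X_t\to\mathbb R^n$ such that, for all $x,y\in X_t$ and $g\in\partial f(x)$,*

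$$g^Tv_t(x)\ge t,\qquad\|v_t(x)-v_t(y)\|\le M\|x-y\|,\qquad\|v_t(x)\|\le M\min\{t^\tau,\|x-\bar x\|\}.\tag{15}$$

For convex $f$, the field $2(x-\bar x)$ satisfies the first two inequalities. The first and third together give a Łojasiewicz inequality. The additional content of the theorem is that the Lipschitz constant does not depend on $t$.

Testing inequalities along curves is a standard device, used for instance in [19]. Lipschitz vector fields and retractions adapted to subanalytic sets are also classical [26, 30]. Here (F4) allows us to test the Lipschitz property along finitely many curves.

*Proof* Let $N=2^n$. Call a tuple $(y_1,\dots,y_N)\in X_t^N$ *$(\lambda,\rho)$-solvable* if there are vectors $u_1,\dots,u_N$ such that, for all $i,j$ and all $g\in\partial f(y_i)$,

$$g^Tu_i\ge t,\qquad\|u_i-u_j\|\le\lambda\|y_i-y_j\|,\qquad\|u_i\|\le\min\{\rho,\lambda\|y_i-\bar x\|\}.\tag{16}$$

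*Step 1: choice of $\lambda$.* Let $B$ be the set of triples $(\lambda,\rho,t)$ of positive numbers for which some tuple in $X_t^N$ is not $(\lambda,\rho)$-solvable. By (F1), $B$ is definable, and there is a definable choice $(y_i(\lambda,\rho,t))_{i\le N}$ of such a tuple on $B$. Extend this map by zero outside $B$.

Apply (F2), with parameter $z=(\lambda,\rho)$, to every coordinate of the maps $y_i-y_j$ and $y_i-\bar x$. Only finitely many exponents occur. Let $\Lambda\ge0$ bound their absolute values. Since $\Lambda$ does not depend on $(\lambda,\rho)$, we may now fix $\lambda=3(\Lambda+1)$.

*Step 2: for every $\rho>0$, we have $(\lambda,\rho,t)\notin B$ for all small $t$.* Otherwise, by (F1), $(\lambda,\rho,t)\in B$ for all $t$ in some interval $(0,t_1)$. After shrinking this interval, the curves $y_i(t)=y_i(\lambda,\rho,t)\in X_t$ are $C^1$ on it. Put

$$u_i=3t\,y_i'(t).$$

Apply (14) to each coordinate of $y_i-y_j$ and $y_i-\bar x$ that does not vanish identically near $0$. For small $t$, this gives

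$$\|u_i-u_j\|\le\lambda\|y_i-y_j\|,\qquad\|u_i\|\le\lambda\|y_i-\bar x\|.$$

Each such coordinate $\chi$ of $y_i-\bar x$ is bounded, so its exponent $\gamma$ is nonnegative. If $\gamma>0$, then $\chi\to0$. If $\gamma=0$, then $t\chi'/\chi\to0$. In both cases $t\chi'\to0$, so $\|u_i\|\le\rho$ for small $t$.

Finally, the definable function $\phi_i(t)=f(y_i(t))-f(\bar x)$ lies in $[t/2,t]$, so its exponent is $1$. By (14), $t\phi_i'(t)\ge\frac23\phi_i(t)\ge t/3$ for small $t$. By (F3), for almost every small $t$,

$$g^Tu_i=3t\,\phi_i'(t)\ge t\quad\text{for all }i\text{ and all }g\in\partial f(y_i(t)).$$

Thus (16) holds for some $t\in(0,t_1)$, which contradicts the choice of the tuple.

*Step 3: a power bound.* Let $\rho^*(t)=\inf\{\rho>0:(\lambda,\rho,t)\notin B\}$. By Step 2, this definable function is finite for small $t$ and tends to $0$. By (F2), there are $\tau\in(0,1]$ and $t_0>0$ such that $\rho^*(t)<t^\tau$ for $0<t\le t_0$. Solvability is preserved when $\rho$ increases. Hence, for these $t$, every tuple in $X_t^N$ is $(\lambda,t^\tau)$-solvable.

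*Step 4: selection.* For $x\in X_t$, define the compact convex set

$$F(x)=\big\{u:\ g^Tu\ge t\ \text{for all }g\in\partial f(x),\ \ \|u\|\le\min\{t^\tau,\lambda\|x-\bar x\|\}\big\}.$$

Any set of at most $N$ points can be completed to a tuple by repetition. By Step 3, the sets $F(x)$ are therefore nonempty and the hypothesis of (F4) holds. The resulting selection $v_t$ satisfies (15) with $M=\lambda\max\{1,K_n\}$. □

From now on, $\bar x$ is a cluster point of the iterates, and

$$\Delta_k=f_k-f(\bar x),\qquad\kappa=\frac{(1-\sigma)\delta}{2M}<\frac12.$$

The sequence $\Delta_k$ is nonincreasing and tends to $0$. Taking $t=\Delta_k$ in (15) gives

$$\|g_k\|^{-1}\le M\Delta_k^{\tau-1}\quad\text{whenever }0<\Delta_k\le t_0.\tag{17}$$

The next lemma takes the place of the Zoutendijk condition. It is modelled on the analysis of Nemirovski's method [18], with $v_t$ in place of $x-\bar x$.

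**Lemma 3.3** *Suppose that Assumptions 3.1 and 3.2 hold. Let a cycle start with $t=\Delta_r\in(0,t_0]$. If $r\le k\le r'$ and $\Delta_k\ge(1-\kappa)t$, then*

$$\|p_k\|\le\sqrt{S_k}\le\frac{2M}{(1-\sigma)\,t}\min\{t^\tau,\|x_k-\bar x\|\}.\tag{18}$$

*Proof* The points $x_r,\dots,x_k$ lie in $X_t$. Write $u_i=v_t(x_i)$. By (10), (15), (6) and summation by parts,

$$(1-\sigma)tS_k\le\sum_{i=r}^kw_ig_i^Tu_i=\sum_{i=r}^k(p_{i-1}-p_i)^Tu_i=-p_k^Tu_k+\sum_{i=r}^{k-1}p_i^T(u_{i+1}-u_i).$$

By (15), (11) and (10), the last sum is at most

$$\frac M\delta\sum_{i=r}^{k-1}\|p_i\|^2(f_i-f_{i+1})\le\frac M\delta\,S_k\,\kappa t=\frac{1-\sigma}2\,tS_k.$$

Hence $\frac12(1-\sigma)tS_k\le\sqrt{S_k}\,\|u_k\|$, and (18) follows from the bound on $\|u_k\|$ in (15). □

**Theorem 3.2** *Suppose that Assumptions 3.1 and 3.2 hold. Every infinite run of Algorithm 1 satisfies $\sum_k\|x_{k+1}-x_k\|<\infty$, and its limit $\bar x$ is stationary.*

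*Proof* By (11), iterations with $\Delta_k=0$ do not move. It suffices to consider iterations with $\Delta_k>0$ in cycles that start with $t=\Delta_r\le\min\{t_0,e^{-2}\}$. These iterations are of three types.

(a) $\Delta_k\ge(1-\kappa)t$. Then (18) gives $\|p_k\|\le Ct^{\tau-1}\le C\Delta_k^{\tau-1}$, where $C=2M/(1-\sigma)$.

(b) $k-r<\ell$. Then (10) and (17) give $\|p_k\|\le\sqrt\ell\,M\Delta_k^{\tau-1}$.

(c) Neither (a) nor (b) holds. Then $\kappa t<f_r-f_k\le t$, and step 4 did not end the cycle at $k$. Hence $\|p_k\|\le1/\psi(\kappa t)$.

By concavity,

$$\Delta_k^{\tau-1}(\Delta_k-\Delta_{k+1})\le\tau^{-1}(\Delta_k^\tau-\Delta_{k+1}^\tau).$$

Together with (11), this shows that the steps of types (a) and (b) have finite total length.

The steps of type (c) in one cycle have total length at most

$$\frac{t}{\delta\,\psi(\kappa t)}=\frac1{\delta\kappa\ln^2(\kappa t)}.$$

A cycle containing such a step ends with $\Delta_{r'}<(1-\kappa)t$. The $j$th such cycle therefore starts with $t\le(1-\kappa)^{j-1}$ and contributes $O(j^{-2})$. The total length is finite, so $x_k\to\bar x$.

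Suppose that $0\notin\partial f(\bar x)$. By separation and upper semicontinuity of $\partial f$, there is a vector $u$ with $g_k^Tu\ge1$ for all large $k$. In all sufficiently late cycles,

$$(1-\sigma)S_k\le\sum_{i=r}^kw_ig_i^Tu=-p_k^Tu\le\|u\|\sqrt{S_k}.$$

Thus $S_k$ and $\|p_k\|$ are uniformly bounded. Since $f_r-f_k\to0$, late cycles run to their planned lengths, and these lengths are unbounded. This contradicts $S_{r'}\ge(r'-r)/G^2$. □

We can now prove the main result.

**Theorem 3.3** *Suppose that Assumptions 3.1–3.3 hold, and let $\bar x$ be the limit of an infinite run of Algorithm 1. Let $\tau$ be the exponent of Theorem 3.1. If (5) holds at $\bar x$ with $q\ge1$, one may take $\tau=1/q$ instead. Put*

$$\omega=\frac{2\,(1-(1+\nu)\tau)}{1+3\nu}.$$

*If $\omega>0$, then $f(x_k)-f(\bar x)=O(k^{-1/\omega})$. If $\omega\le0$, then $f(x_k)-f(\bar x)=O(e^{-ck})$ for some $c>0$. In all cases,*

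$$f(x_k)-f(\bar x)=o\big(k^{-(1+3\nu)/2}\big).\tag{19}$$

*Proof* We may assume that $\Delta_k>0$ for all $k$. Under (5), late iterates satisfy $\|x_k-\bar x\|\le(\Delta_k/\mu)^{1/q}$. For either choice of $\tau$, Lemma 3.3 therefore gives a constant $C_1$ such that every sufficiently late cycle, with $t=\Delta_r$, satisfies

$$\|p_k\|\le\sqrt{S_k}\le C_1t^{\tau-1}\quad\text{if }r\le k\le r'\text{ and }\Delta_k\ge(1-\kappa)t.\tag{20}$$

We may also assume that $t\le e^{-2}$ and $C_1t^\tau\ln^2t\le1$ in these cycles.

*Step 1: one cycle.* Suppose that a late cycle of planned length $m$ ends with $\Delta_{r'}>(1-\kappa)t$. Then (20) holds throughout the cycle, and

$$\|p_k\|\,\psi(f_r-f_k)\le C_1t^{\tau-1}\psi(t)\le1.$$

So the cycle is not ended early, and $r'-r=m$. By (13) and (20),

$$c_2\,m^{(1+3\nu)/(1+\nu)}\,t^{-2\nu/(1+\nu)}\le C_1^2\,t^{2\tau-2}.$$

Raising this to the power $1+\nu$ gives $m^{1+3\nu}=O(t^{2(1+\nu)\tau-2})$, that is, $m=O(t^{-\omega})$. Hence there is a constant $C_2$ such that, in every late cycle,

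$$m\ge C_2\Delta_r^{-\omega}\quad\Longrightarrow\quad\Delta_{r'}\le(1-\kappa)\Delta_r.\tag{21}$$

*Step 2: the length of an epoch.* By (9), the number of iterations in epoch $s$ is at most

$$\ell\sum_{i=0}^sN_{s,i}2^i\le\ell\Big(\frac{\pi^2}3\,2^s+2^{s+1}\Big)\le6\ell\,2^s.$$

Let $E_s$ be the value of $\Delta_k$ at the end of epoch $s$. Then

$$\Delta_k\le E_s\quad\text{whenever }k\ge12\ell\,2^s.\tag{22}$$

*Step 3: the case $\omega>0$.* Fix an integer $j$ so large that $J=2^j/(1+j)^2$ satisfies $(1-\kappa)^J\le2^{-1/\omega}$. For $s\ge2j$, epoch $s$ contains at least $J$ cycles of planned length $2^{s-j}\ell$.

Let $s$ be large and suppose that $E_s>(C_22^{j-s})^{1/\omega}$. Each of these cycles starts with $\Delta_r\ge E_s$, so (21) applies to all of them. Hence $E_s\le2^{-1/\omega}E_{s-1}$. For all large $s$, we conclude that

$$2^{s/\omega}E_s\le\max\big\{(C_22^j)^{1/\omega},\ 2^{(s-1)/\omega}E_{s-1}\big\}.$$

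Thus $E_s=O(2^{-s/\omega})$, and (22) gives $\Delta_k=O(k^{-1/\omega})$.

*Step 4: the case $\omega\le0$.* Fix $i$ with $2^i\ge C_2$. Since $\Delta_r^{-\omega}\le1$, (21) applies to every late cycle of planned length $2^i\ell$. For large $s$, epoch $s$ contains at least $2^{s-i}/(1+i)^2$ such cycles. Therefore $E_s\le(1-\kappa)^{2^{s-i}/(1+i)^2}$, and (22) gives $\Delta_k=O(e^{-ck})$.

Finally, $\tau>0$ implies $\omega<2/(1+3\nu)$, which proves (19). □

Setting $\tau=1/q$ gives the last column of Table 1. Every strict local minimizer of a continuous subanalytic function satisfies (5) for some $q$ [11].

At other limit points, $1-\tau$ is a Łojasiewicz exponent by (15), but we do not claim that it is the smallest one. Nothing is lost there, however. For $\nu=1$, inequality (12) is the usual sufficient decrease condition, so the classical rate $O(k^{-1/(2\theta-1)})$ holds for Algorithm 1 as well.

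## 4 Complexity and an example

Theorem 3.3 sharpens the conclusion $\liminf\|g_k\|=0$ as follows.

**Corollary 4.1** *Suppose that Assumptions 3.1–3.3 hold with $\nu>0$. Along every infinite run, $g_k\to0$ and $\min_{i\le k}\|g_i\|=o(k^{-3\nu/2})$. In particular, for a Lipschitz gradient, a point with $\|g_k\|\le\epsilon$ is reached in $o(\epsilon^{-2/3})$ iterations.*

*Proof* By (12), $g_k\to0$. By (12) and (19),

$$c_1k\min_{k\le i<2k}\|g_i\|^{1+1/\nu}\le\Delta_k=o\big(k^{-(1+3\nu)/2}\big),$$

and the claim follows. □

For $\nu>0$, the line searches add at most a logarithmic factor. Consider the usual search for (7). It tests $a=0$ and then $a=1,2,4,\dots$. Once the decrease condition fails, it bisects an interval $[a_-,a_+]$. The decrease condition holds at $a_-$ and fails at $a_+$, and the slope at $a_-$ is below $-\sigma$.

**Proposition 4.1** *Suppose that Assumptions 3.1–3.3 hold with $\nu>0$, and consider an infinite run that uses this search. If $\omega>0$, then $f(x_k)-f(\bar x)\le\epsilon$ is reached after $O(\epsilon^{-\omega}\ln(1/\epsilon))$ evaluations of $f$ and $\nabla f$.*

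*Proof* The decrease condition fails for $a>(f_0-\min f)/\delta$. Hence the number of doublings and the length of the first interval are bounded.

Let $a'$ be the first point after $a_-$ at which the slope along the search direction $p$ equals $-\delta$. The decrease condition holds on $[a_-,a']$. So the corresponding points lie in $X$, and $a'<a_+$. Assumption 3.3 gives

$$\sigma-\delta\le L(a_+-a_-)^\nu\|p\|^{1+\nu}.$$

The search therefore ends after $O(\ln(2+\|p\|))$ evaluations.

While $\Delta_k>\epsilon$, (10) and (17) give $\|h_k\|^2\le\|p_k\|^2=O((k+1)\epsilon^{-2})$. By Theorem 3.3, there are $O(\epsilon^{-\omega})$ such iterations, and each costs $O(\ln(1/\epsilon))$ evaluations. □

For $\nu=0$, our bounds count line searches only. A search may then take a zero step and merely return a new subgradient, as in [2, 31]. We do not bound the number of evaluations in that case.

**Example 4.1** For rational $\nu\in[0,1]$ and rational $q>2(1+\nu)$, consider the degenerate Rosenbrock valley

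$$f(y,z)=|y-z^2|^{1+\nu}+|z|^q.$$

Assumptions 3.1–3.3 hold for every starting point, and (5) holds at the origin. For small $z\ne0$, we have $f(z^2/2,z/2)>f(z^2,z)$. Thus the small level sets are not even star-shaped about the minimizer.

Nevertheless, every subgradient $g$ satisfies

$$g^T(2y,z)=2(1+\nu)|y-z^2|^{1+\nu}+q|z|^q\ge2f(y,z).$$

So the origin is the only stationary point, and the field $(2y,z)$ satisfies (15) for a suitable $M$, with $\tau=1/q$.

For $\nu=1$ and $q=6$, Theorem 3.3 gives $f(x_k)=O(k^{-3})$ from every starting point, whereas the classical bound is $O(k^{-3/2})$. For $\nu=0$ and $q=3$, it gives $O(k^{-3/4})$.

The field in this example comes from a weighted homogeneity of $f$. Theorem 3.1 provides a substitute when there is no such symmetry. The algorithm never has to compute it.

## 5 Conclusion

We combined the direction used by Kaelo, Mtagulwa and Thuto with a function-value test for jamming and a universal restart schedule. On a locally Lipschitz subanalytic function with a bounded level set, the resulting method converges to a stationary point for every choice of Wolfe steps. Its asymptotic rates have the exponents of optimal convex minimization, for every Hölder exponent of the gradient and every order of growth at a strict minimizer. The reason is geometric: such functions carry uniformly Lipschitz vector fields that can replace the convexity inequality.

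The constants in Theorem 3.1 are not explicit. We prove no lower bound for a fixed function, and we report no numerical experiments. It would be useful to bound $M$ for polynomials in terms of degree and dimension, and to determine the best exponent $\tau$ at non-isolated minimizers.
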